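# Reordered and Bounded Jumps in the Hunter vs. Rabbit Game on a Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hunter vs. Rabbit game on a cycle with $N$ vertices, the standard order-optimal rabbits are random walks with Cauchy tails. We separate the role of the jump law from the role of independence. Let the rabbit draw $N$ independent copies of a symmetric integer random variable $X$, and then make these jumps in any order it likes. If $E|X|<\infty$, the minimax probability of capture by time $N$ converges to
$$\max\left\{\frac{3-E|X|}{4},\ \max_{k=0,1,2,\dots}\frac{1-E(X-k)^+}{k+1}\right\}.$$
If $E|X|=\infty$, it converges to $0$. We also treat arbitrary rabbits whose jumps have length at most $L$. Their optimal expected capture time has order $N\min\{L,\log N\}$, uniformly in $N\ge2$ and $L\ge1$. Thus jumps of order $\log N$ are necessary and sufficient for a capture time of order $N\log N$.

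## 1 Introduction

A hunter and a rabbit move simultaneously on a cycle with $N$ vertices, and neither sees the other. In each round the hunter crosses at most one edge and the rabbit makes a jump. The rabbit is caught when both occupy the same vertex at the same time.

A continuous relative is the Princess vs. Monster game on a circle, solved by Alpern [2] and Zelikin [13]. There the searcher repeatedly tosses a coin and runs half a turn in the chosen direction. The discrete game is different because the rabbit can pass over the hunter.

Adler, Räcke, Sivadasan, Sohler and Vöcking [1] considered rabbits that move along edges and rabbits that jump freely. On the cycle, the first kind can survive for a time of order $N$. For the second kind they proved that the order is $N\log N$, using a random walk with a Cauchy tail. Babichenko, Peres, Peretz, Sousi and Winkler [4] gave another proof, also with a Cauchy rabbit, and related the game to Kakeya sets.

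Ikeda, Fukai and Mizoguchi [9] classified symmetric random walk rabbits by an exponent $\beta$ of the jump law. For $\beta=1$, the probability of capture by time $N$ has order $1/\log N$. For the heavier tails $\beta<1$, it stays bounded away from zero whatever the hunter does.

Those results concern jumps made in the order in which they are drawn. We ask: **how well can the rabbit do with the same jumps if it may choose their order?** We find the limiting capture probability for every symmetric law. Under the assumptions of [9], we also show that reordering achieves the order $1/\log N$ for every $\beta\le1$. We then drop the prescribed law and ask how long the jumps have to be. The answer interpolates between the two models of [1], and it strengthens the $N\log N$ lower bound of [1, 4] by attaining it with jumps of length $O(\log N)$.

Our rabbits hide by matching the hunter's velocity, since a rabbit that does so visits few sites in the hunter's frame. This velocity is unknown. We therefore let the rabbit's velocity, measured on finer and finer time scales, be a martingale with small increments, which is likely to pass through it.

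This is a version of the Venetian blind construction of geometric measure theory (see [8]). Choosing a martingale with a given terminal law to touch given levels is a Skorokhod embedding problem. For one level it was solved by Blackwell and Dubins [5] and Azéma and Yor [3], and for touching both of two levels by Cox and Obłój [6]. Our stopping rule, and its pairing with a pathwise inequality, follow their approach.

## 2 Statements of Results

A *hunter path* is an integer sequence $y=(y_t)$ with $|y_{t+1}-y_t|\le1$. A *rabbit strategy* is a random integer sequence $S=(S_t)$ with $S_0=0$. At time $t$ the rabbit is at $(X_0+S_t)\bmod N$, where $X_0$ is uniform on the cycle and independent of $S$. The uniform start costs the rabbit nothing, because the hunter can always rotate its own path at random.

Let $\tau$ be the first $t\ge1$ with $X_0+S_t\equiv y_t \pmod N$. Then
$$P\{\tau\le n\}=\frac1N\,E\,\#\{(S_t-y_t)\bmod N:\ 1\le t\le n\}.\tag{1}$$

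**Definition 1.** Let $X,X_1,\dots,X_N$ be independent with law $\mu$ on $\mathbb Z$. A *reordering* is a strategy $S_t=X_{\pi(1)}+\dots+X_{\pi(t)}$, where the permutation $\pi$ may depend on $X_1,\dots,X_N$ and on further private randomness. Put
$$p_N(\mu)=\inf_\pi\sup_y P\{\tau\le N\}.$$

**Definition 2.** For an integer $L$, an *$L$-path* is any rabbit strategy with $|S_{t+1}-S_t|\le L$ for all $t$. With $S$ ranging over $L$-paths, put
$$q_N(L,n)=\inf_S\sup_yP\{\tau\le n\},\qquad T_N(L)=\sup_S\inf_yE\tau .$$

We recall the conditions of [9].

- (A1) The walk is strongly aperiodic: every translate of the support of $\mu$ generates $\mathbb Z$.
- (A2) The law $\mu$ is symmetric.
- (A3) $Ee^{i\theta X}=1-c_*|\theta|^\beta+O(|\theta|^{\beta+\varepsilon})$ for some $\beta\in(0,2]$ and $c_*,\varepsilon>0$.

**Theorem 1.** *Assume (A2), and let $m=E|X|$.*

*(I) If $m<\infty$, then*
$$\lim_{N\to\infty}p_N(\mu)=\rho(\mu):=\max\left\{\frac{3-m}{4},\ \max_{k=0,1,2,\dots}\frac{1-E(X-k)^+}{k+1}\right\}>0.\tag{2}$$
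*The hunter that chooses between $y_t=t$ and $y_t=-t$ by a fair coin achieves at least $\rho(\mu)-o(1)$ against every reordering.*

*(II) If $m=\infty$, then $p_N(\mu)\to0$.*

*(III) If also (A1) and (A3) hold with $\beta\in(0,1]$, then there are $c_1,c_2>0$, depending on $\mu$, such that for $N\ge2$,*
$$\frac{c_1}{\log N}\le p_N(\mu)\le\frac{c_2}{\log N}.$$

The inner maximum in (2) exists and is positive, because its terms are eventually positive and tend to zero. Laws satisfying (A2) and (A3) with $\beta>1$ have finite mean, so they fall under (I).

**Corollary 1.** *For $m_0\ge0$, the infimum of $\rho(\mu)$ over symmetric laws with $E|X|\le m_0$ is*
$$\max\{1-m_0/2,\ (3-m_0)/4,\ 0\}.$$
*In particular, the limiting capture probability can be made arbitrarily small exactly when $m_0\ge3$.*

**Theorem 2.** *(I) There are absolute constants $c_3,c_4>0$ such that, for $N\ge2$, $L\ge1$ and $M=\min\{L,\log N\}$,*
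$$\frac{c_3}{M}\le q_N(L,N)\le\frac{c_4}{M},\qquad c_3NM\le T_N(L)\le c_4NM.$$

*(II) For fixed $L\ge1$ and $s\in(0,1/2]$,*
$$\lim_{N\to\infty}q_N(L,\lfloor sN\rfloor)=\frac{s}{L+1}.$$

Independent jumps are much less efficient. The next statement is a variant of the second moment bound of [1, 4], and is proved in Appendix (A).

**Proposition 1.** *There is an absolute $c_5>0$ with the following property. If $S$ has independent, identically distributed jumps with mean zero and length at most $L$, where $L\ge1$, then*
$$\sup_yP\{\tau\le N\}\ge \frac{c_5}{\log(2L)}.$$

**Remark 1.** To bring the capture probability down to $O(1/\log N)$, such a walk needs $L$ to be a power of $N$. By Theorem 2, a rabbit with dependent jumps needs only $L$ of order $\log N$.

Below, $c$ and $C$ denote positive constants that may change from line to line. They are absolute except in Appendix (B).

## 3 Examples

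**Example 1.** Let $\mu$ be uniform on $\{-L,\dots,L\}$. The case $L=1$ is Example 3 of [9]. The table shows that both parts of (2) are needed.

| $L$ | $(3-m)/4$ | maximum over $k$ | $\rho(\mu)$ |
|---|---|---|---|
| 1 | 7/12 | 2/3 | 2/3 |
| 2 | 9/20 | 2/5 | 9/20 |
| 3 | 9/28 | 2/7 | 9/28 |
| 4 | 7/36 | 2/9 | 2/9 |

**Example 2.** Let $\mu$ be uniform on $\{-L,L\}$. In (2), the terms with $k\le L-2$ are nonpositive, the term $k=L-1$ is $1/(2L)$, and the terms with $k\ge L$ are $1/(k+1)$. Also $(3-L)/4\le1/(L+1)$. Hence $\rho(\mu)=1/(L+1)$.

**Example 3.** For $m\le1$, the symmetric law on $\{-1,0,1\}$ with $E|X|=m$ has $\rho=1-m/2$.

For $1<m\le3$ and an integer $L\ge3$, let $X$ be symmetric, with $|X|=L$ with probability $(m-1)/(L-1)$ and $|X|=1$ otherwise. Then $E|X|=m$. On $1\le k\le L$ the $k$-th term of (2) is a ratio of affine functions of $k$, so it is largest at an endpoint. This gives
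$$\rho=\max\{(3-m)/4,\ 1/(L+1)\}.$$
Letting $L\to\infty$ completes the upper bound in Corollary 1. The lower bound follows from the first term and the $k=0$ term of (2).

## 4 Lower bounds

The main estimate for the hunter is deterministic.

**Proposition 2.** *Let $x_1,\dots,x_N$ be integers with sum zero and partial sums $s_t$. Put $r_\pm=\#\{(s_t\mp t)\bmod N:1\le t\le N\}$. Then, for every $k\ge0$,*
$$(k+1)(r_++r_-)\ge2N-\sum_{t=1}^N(|x_t|-k)^+,\tag{3}$$
$$2(r_++r_-)\ge3N-\sum_{t=1}^N|x_t|.\tag{4}$$

*Proof.* Extend $x$ and $s$ to $\mathbb Z$ with period $N$, and define
$$a_t=(s_t-t)-\min_{u\le t}(s_u-u),\qquad b_t=\max_{u\le t}(s_u+u)-(s_t+t).$$
These sequences are finite, nonnegative and $N$-periodic. They satisfy the queueing recursions
$$a_t=(a_{t-1}+x_t-1)^+,\qquad b_t=(b_{t-1}-x_t-1)^+.$$
Call $t$ *low* if $a_{t-1}+x_t-1<0$, that is, if $s_t-t<s_u-u$ for all $u<t$. Call $t$ *high* if $b_{t-1}-x_t-1<0$.

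If $1\le t<t'\le N$ are low, then so is $t+N$, and therefore
$$s_t-t>s_{t'}-t'>s_t-t-N.$$
So the low times in one period give distinct residues, and there are at most $r_+$ of them. Likewise there are at most $r_-$ high times in one period.

At a low time $a_t-a_{t-1}\le0$, and at any other time $a_t-a_{t-1}=x_t-1$. In both cases
$$a_t-a_{t-1}\le x_t-1+(k+1)\mathbf 1_{\{t\text{ low}\}}+(-x_t-k)^+.$$
Summing over a period gives $(k+1)r_+\ge N-\sum(-x_t-k)^+$. Adding the reflected inequality gives (3).

For (4), put $\Phi_t=\min\{a_t+2b_t,\ 2a_t+b_t\}$. We claim that
$$\Phi_t-\Phi_{t-1}\le|x_t|-3+2\cdot\mathbf 1_{\{t\text{ low}\}}+2\cdot\mathbf 1_{\{t\text{ high}\}}.$$

- If $t$ is neither low nor high, the two expressions in the minimum change by $-x_t-3$ and $x_t-3$.
- If $t$ is high but not low, then $b_t=0$ and $\Phi_t=a_{t-1}+x_t-1\le\Phi_{t-1}+|x_t|-1$. The opposite case is symmetric.
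- If $t$ is both, then $\Phi_t=0$.

This proves the claim, and summing it over a period gives (4). ∎

The next bound is the discrete form of the half-turn argument of [2, 13].

**Proposition 3.** *Let $L\ge1$ and $n\le\lceil N/2\rceil$, and let $s_1,\dots,s_n$ be integers with $|s_{t+1}-s_t|\le L$. Let $y_t=h\pm(t-1)$, with $h$ uniform on the cycle and an independent fair sign. Then $y_t\equiv s_t\pmod N$ for some $1\le t\le n$ with probability at least $n/((L+1)N)$.*

*Proof.* The sequence
$$s_n-(n-1),\ \dots,\ s_2-1,\ s_1,\ s_2+1,\ \dots,\ s_n+(n-1)$$
has steps of length at most $L+1$. Hence it takes at least $1+(2n-2)/(L+1)\ge2n/(L+1)$ values in the closed interval between its first and last terms. These values are distinct modulo $N$, since $2n-1\le N$. If $h$ is one of them, at least one sign leads to capture. ∎

## 5 Dyadic martingales

Extend a hunter path to a 1-Lipschitz function on $[0,n]$ by linear interpolation. Let $\mathcal D_j$ be the partition of $[0,n)$ into $2^j$ equal half-open intervals. For $I\in\mathcal D_j$, let $v_I\in[-1,1]$ be the slope of the chord of $y$ over $I$. Let $\delta_I|I|$ be the largest vertical distance between $y$ and this chord.

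The following is a standard estimate of Dorronsoro–Jones type [7, 10]. We include a proof.

**Proposition 4.** *Every hunter path satisfies* $\displaystyle\sum_{j\ge0}2^{-j}\sum_{I\in\mathcal D_j}\delta_I^2\le3$.

*Proof.* The halves of $I$ have chord slopes $v_I\pm\alpha_I$ for some $\alpha_I$. From $\mathcal D_j$ to $\mathcal D_{j+1}$, the mean square slope increases by $2^{-j}\sum_{I\in\mathcal D_j}\alpha_I^2$. These increases therefore sum to at most $1$.

Bisecting an interval $I'$ changes the polygonal interpolant by at most $|\alpha_{I'}||I'|/2$. So for $I\in\mathcal D_j$,
$$\delta_I\le\frac12\sum_{i\ge0}2^{-i}\Big(\sum_{I'\in\mathcal D_{j+i},\,I'\subset I}\alpha_{I'}^2\Big)^{1/2}.$$
By Minkowski's inequality, the square root of the sum in the statement is at most $\frac12\sum_{i\ge0}2^{-i/2}<\sqrt3$. ∎

We next build the large-scale shape of the rabbit's path. It is a stopped Takagi function. For integrable variables, write $W\preceq X$ if $EW=EX$ and $E(W-k)^+\le E(X-k)^+$ for all real $k$.

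**Proposition 5.** *Assume (A2) and $m<\infty$. Let $\rho=\rho(\mu)$, and let $\eta$ be the reciprocal of a positive integer. There are an integer $J$ and a continuous piecewise linear $f:[0,1]\to\mathbb R$, with $f(0)=f(1)=0$, such that:*

*(i) $f'(U)\preceq X$ when $U$ is uniform on $[0,1]$;*

*(ii) for each $v\in[-1,1]$ there are at most $2^J$ disjoint intervals $Q$, of total length at least $1-\rho-2\eta$, on each of which $f(u)-vu$ has oscillation at most $3\eta|Q|$.*

*Proof.* Regard $[0,1]$ as a probability space, with Rademacher functions $\omega_1,\omega_2,\dots$. We construct a bounded martingale
$$W_j=\eta\sum_{i\le j}\chi_i\omega_i,$$
where $\chi_i\in\{0,1\}$ is determined by $\omega_1,\dots,\omega_{i-1}$. It will satisfy $W_\infty\preceq X$, and it will visit each of $\pm1$ with probability at least $1-\rho-\eta$.

The limit $W_\infty$ will be symmetric, so the comparison with $X$ need only be checked for $k\ge0$. Integer $k$ suffice, because between consecutive integers $E(X-k)^+$ is affine and $E(W_\infty-k)^+$ is convex.

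*Case $m\ge1$.* Here $\rho\le1/2$. Let $\lambda\ge1$ be the largest multiple of $\eta$ not exceeding $1/\rho-1$. Put $\rho'=1/(1+\lambda)$, so that $\rho\le\rho'\le\rho+\eta$. Run the walk with steps $\pm\eta$ until it has visited both $1$ and $-1$, or has reached $\pm\lambda$.

By the gambler's ruin formula, the law of $W_\infty$ puts mass $\rho'$ on each of $\pm\lambda$ and mass $1/2-\rho'$ on each of $\pm1$. Each of the levels $\pm1$ is missed with probability $\rho'$. Since $\rho'\ge\rho$, definition (2) gives
$$EW_\infty^+=\frac32-2\rho'\le\frac m2=EX^+$$
and, for integers $k\ge1$,
$$E(W_\infty-k)^+=(1-(k+1)\rho')^+\le E(X-k)^+.$$

*Case $m<1$.* Use finitely many $\omega_i$, without moving, to select an event of probability $m'\in[m-\eta,m]$. On this event run the walk until it reaches $\pm1$, and otherwise stay at $0$. Then $EW_\infty^+=m'/2\le EX^+$ and $|W_\infty|\le1$, so $W_\infty\preceq X$. Each of $\pm1$ is missed with probability $1-m'/2\le\rho+\eta$.

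In either case, choose $J$ so that each of $\pm1$ is visited by time $J$ with probability at least $1-\rho-2\eta$. The same bound then holds for every point of $\eta\mathbb Z\cap[-1,1]$. Put $f(u)=\int_0^uW_J$. Jensen's inequality gives (i).

For (ii), choose such a point $v'$ with $|v-v'|\le\eta$. The event that $W$ first visits $v'$ at time $j$ is a union of dyadic intervals of length $2^{-j}$. Take all these intervals, for $0\le j\le J$. On one of them, say $Q$, we have
$$f'-v'=\eta\sum_{j<i\le J}\chi_i\omega_i.$$
The integral of $\chi_i\omega_i$ from the left endpoint of $Q$ is at most $2^{-i}$ in absolute value. So $f(u)-v'u$ has oscillation at most $2\eta|Q|$ on $Q$, and (ii) follows. ∎

We use Strassen's theorem [12]: if $W\preceq X$, there is a probability kernel $\kappa$ such that $\kappa(w,\cdot)$ has mean $w$ and $E\kappa(W,\cdot)$ is the law of $X$.

**Proposition 6.** *Assume (A2) and $m<\infty$. For reorderings of $n$ independent jumps with law $\mu$,*
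$$\limsup_{n\to\infty}\ \inf_\pi\sup_y\ \frac1nE\,\#\{S_t-y_t:1\le t\le n\}\le\rho(\mu).$$

*Proof.* Take $\eta,f,J$ as in Proposition 5, and fix a positive integer $G$. The rabbit picks $g$ uniformly from $\{0,\dots,G-1\}$ and sets
$$F(u)=2^{-g}f(2^gu\bmod1).$$
Since $F'(U)$ has the law of $f'(U)$, Strassen's theorem couples $X$ with a uniform $U$ so that $E[X\mid U]=F'(U)$. The rabbit gives each jump $X_i$, independently, a label $U_i$ drawn from the conditional law of $U$ given $X=X_i$. It makes the jumps in increasing order of their labels.

Given $g$, the pairs $(X_i,U_i)$ are independent copies of $(X,U)$. By the law of large numbers,
$$\frac1n\sum_{i\le n}X_i\mathbf 1_{\{U_i\le u\}}\longrightarrow F(u).$$
The convergence is uniform in $u$, because the contributions of $X_i^+$ and $X_i^-$ are monotone in $u$ and have continuous limits. Also, the $t$-th smallest label is $t/n+o(1)$, uniformly in $t$. Therefore
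$$e_n:=\max_{t\le n}|S_t-nF(t/n)|$$
satisfies $e_n/n\to0$ in probability.

Fix $y$. For $I\in\mathcal D_g$, apply (ii) with $v=v_I$ and rescale the intervals $Q$ into $I$. On each rescaled interval, $S_t-y_t$ takes at most
$$3\eta|Q||I|+2\delta_I|I|+2e_n+1$$
values. The closure of $I$ contains at most $(\rho+2\eta)|I|+2^J+1$ other integer times. Summing over $I$ gives
$$\frac1n\#\{S_t-y_t:1\le t\le n\}\le\rho+5\eta+2^{J+1}\,2^{-g}\sum_{I\in\mathcal D_g}\delta_I+2^{G+J}\,\frac{2e_n+3}{n}.$$

By Proposition 4 and the Cauchy–Schwarz inequality, the mean over $g$ of $2^{-g}\sum_I\delta_I$ is at most $\sqrt{3/G}$. The last term does not depend on $y$ and tends to zero in probability, while the left side is at most $1$. So the upper limit in the statement is at most
$$\rho+5\eta+2^{J+1}\sqrt{3/G}.$$
Let $G\to\infty$, and then $\eta\to0$. ∎

## 6 Paths with bounded jumps

Theorem 2 (I) needs an estimate that is uniform in $L$. Define
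$$\gamma(n,L)=\frac1n\min_S\max_yE\,\#\{S_t-y_t:0\le t<n\},$$
where $S$ ranges over $L$-paths. The minimum exists because, after normalizing $y_0=0$, each player has finitely many pure strategies.

**Proposition 7.** *There are absolute constants $c_0\in(0,1)$ and $C$ such that, for integers $n,K\ge1$ and $L\ge0$,*
$$\gamma(n',L+K)\le(1-c_0)\gamma(n,L)+\frac CK,\qquad\text{where }n'=2n(L+2)K4^K.$$

*Proof.* Put $\ell=2n$, $\sigma=K^{-1/2}$, $B=135$ and $A=B+2$.

**Step 1: a path with occasional long jumps.** Let $\Gamma_0,\dots,\Gamma_{\ell-1}$ be an optimal path for $\gamma(n,L)$ followed by its reversal. Then $\Gamma_0=\Gamma_{\ell-1}=0$, and any two values of $\Gamma$ differ by at most $L\ell$. A reversed hunter path is again a hunter path, so for every $y$,
$$E\,\#\{\Gamma_t-y_t:0\le t<\ell\}\le\ell\,\gamma(n,L).\tag{5}$$

Divide $[0,n')$ into *cells* of length $\ell$, and let $\bar t$ be the left endpoint of the cell containing $t$. A *block* is an interval of $\mathcal D_{2j}$ with $0\le j<K$, the partitions now being those of $[0,n')$. The four quarters of a block $I$ are unions of cells. Their length $w_I=|I|/4$ satisfies
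$$\sigma w_I\ge(L+2)\ell.\tag{6}$$

Let $\Lambda_I$ be the continuous function that vanishes outside $I$ and has slopes $0,1,0,-1$ on the four quarters. It equals $0$ on the first quarter and $w_I$ on the third. Let $V$ be uniform on $[-A,A]$, and let each $\xi_I$ be uniform on $[-B\sigma,B\sigma]$. Take these variables independent of each other and of $\Gamma$. Define
$$F(t)=Vt+\sum_{I}\xi_I\Lambda_I(t),\qquad \hat S_t=\lfloor F(\bar t)\rfloor+\Gamma_{t-\bar t}.$$
Let $\theta_I$ be the constant slope on $I$ of $Vt+\sum_{I'\supsetneq I}\xi_{I'}\Lambda_{I'}(t)$.

Fix a hunter path $y$, and let $I_j=I_j(t)$ be the block of $\mathcal D_{2j}$ containing $t$. Call $j$ *useful for $t$* if
$$t\text{ lies in the first quarter of }I_j,\qquad\delta_{I_j}\le5\sigma,\qquad|\theta_{I_j}-v_{I_j}|\le\sigma.\tag{7}$$
Let $Y(t)$ be the number of useful $j$. It is constant on each cell and independent of $\Gamma$.

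**Step 2: many times have many useful scales.** In this step only, let $t$ be uniform on $\{0,\dots,n'-1\}$ and independent of everything else. By Proposition 4, the expected number of $j$ with $\delta_{I_j}>5\sigma$ is at most $3K/25$. So the expected number of $j$ satisfying the first two conditions in (7) is at least $\frac14\cdot\frac{22}{25}K\ge K/5$.

We can write
$$\theta_{I_j}=V+\Theta_j,\qquad\Theta_j=\sum_{i<j}\epsilon_i\xi_{I_i},$$
where $\epsilon_i$ is $0,1,0,-1$ according to the quarter of $I_i$ containing $t$. Given $t$, the variable $\Theta_j$ has mean zero and variance at most $B^2/3$. Hence $|\Theta_j|\le B$ with probability at least $2/3$.

Let $H_j$ be the event in the third condition of (7). Integrating over $V$ gives $P(H_j\mid t)\ge2\sigma/(3A)$. Therefore $EY(t)\ge c\sqrt K$.

For the second moment, note that $P(H_j)\le\sigma/A$. For $i<j$, integrating over $V$ first gives
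$$P(H_i\cap H_j\mid t)\le\frac\sigma A\,P\big(|\Theta_j-\Theta_i-v_{I_j}+v_{I_i}|\le2\sigma\ \big|\ t\big).$$
Given $t$, the difference $\Theta_j-\Theta_i$ is a sum of some number $\nu$ of independent uniform variables on $[-B\sigma,B\sigma]$. For $\nu\ge1$ such a sum has density at most $C/(\sigma\sqrt\nu)$, by Fourier inversion when $\nu\ge2$. So the probability on the right is at most $C(1+\nu)^{-1/2}$.

As $t$ is uniform, $\nu$ is binomial with parameters $j-i$ and $1/2$, and $E(1+\nu)^{-1}\le2/(j-i+1)$. It follows that $P(H_i\cap H_j)\le C\sigma(j-i)^{-1/2}$. Summing gives $EY(t)^2\le C\sigma K^{3/2}=CK$. The Paley–Zygmund inequality now provides an absolute $c_0\in(0,1)$ with
$$P\{Y(t)\ge c_0\sqrt K\}\ge c_0.\tag{8}$$
Call $t$ *good* if $Y(t)\ge c_0\sqrt K$.

**Step 3: counting new sites.** We use a first entrance argument, as in [1, 4] and [9, Proposition 3]. Put $Z_t=\hat S_t-y_t$, and call $t$ *new* if $Z_t\ne Z_u$ for all $u<t$. With all times in $\{0,\dots,n'-1\}$,
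$$n'=\sum_{t\text{ new}}\#\{t':Z_{t'}=Z_t\}.\tag{9}$$

Fix $t$ and $j$ such that $t$ is in the first quarter of $I=I_j(t)$, and write $w=w_I$. Condition on all the variables except $\xi_I$. The function $\Lambda_I$ vanishes up to the end of the first quarter. Hence the conditioning determines $Z_u$ for $u\le t$, as well as every $\theta_{I_i(t)}$. In particular, it determines whether $t$ is new, whether $t$ is good, and whether $j$ is useful.

Suppose that $j$ is useful, and let $t'$ be in the third quarter of $I$. Put $F^\circ=F-\xi_I\Lambda_I$. Then $Z_{t'}=Z_t$ holds exactly when $\xi_Iw$ lies in a certain interval of length $1$. All points of this interval are within $1$ of
$$h=F^\circ(\bar t)-F^\circ(\bar t')+y_{t'}-y_t+\Gamma_{t-\bar t}-\Gamma_{t'-\bar t'}.$$
At any point, the blocks strictly inside $I$ contribute at most $B\sigma(w/4+w/16+\cdots)=B\sigma w/3$ to $F^\circ$ in absolute value. Also, $t'-t$ and $\bar t'-\bar t$ differ by less than $\ell$. Using (6) and (7), we get
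$$\begin{aligned}|h|+1&\le4w|\theta_I-v_I|+\tfrac23B\sigma w+8w\delta_I+\ell+L\ell+1\\&\le(4+90+40+1)\sigma w=B\sigma w.\end{aligned}$$

The whole interval therefore lies in the range of $\xi_Iw$, and $Z_{t'}=Z_t$ has conditional probability $1/(2B\sigma w)$. Summing over the $w$ times $t'$ in the third quarter gives $\sqrt K/(2B)$.

For a given $t$, the third quarters belonging to different useful $j$ are disjoint. Taking expectations in (9) yields
$$n'\ge\frac{\sqrt K}{2B}\,E\sum_{t\text{ new and good}}Y(t)\ge\frac{c_0K}{2B}\,E\,\#\{t\text{ new and good}\}.$$

On each cell, $Z_t$ differs from $\Gamma_{t-\bar t}-y_t$ by a constant, and goodness of the cell is independent of $\Gamma$. By (5) and (8), the expected number of new times that are not good is at most $(1-c_0)\gamma(n,L)n'$. Altogether,
$$E\,\#\{Z_t:0\le t<n'\}\le\big((1-c_0)\gamma(n,L)+C/K\big)n'.\tag{10}$$

**Step 4: removing the long jumps.** Let $S_0=0$, and let $S_t$ be the integer nearest to $\hat S_t$ among those within $L+K$ of $S_{t-1}$. This is an $(L+K)$-path, and it does not depend on $y$. Put
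$$d_t=|S_t-\hat S_t|,\qquad e_t=(|\hat S_t-\hat S_{t-1}|-L)^+.$$
Then $d_t\le(d_{t-1}+e_t-K)^+$, so $d_t\le d_{t-1}+e_t-K\mathbf 1_{\{d_t>0\}}$. Summing gives
$$K\,\#\{t:S_t\ne\hat S_t\}\le\sum_te_t.$$

Now $e_t=0$ unless $t$ is a multiple of $\ell$, and in that case $e_t\le|F(t)-F(t-\ell)|+1$. On each cell $F$ is affine, with mean absolute slope at most $A+B$. Hence $E\sum_te_t\le(A+B+1)n'$. Replacing $\hat S$ by $S$ therefore adds at most $Cn'/K$ to (10). ∎

**Proposition 8.** *For $n\ge2$ and $L\ge1$, we have $\gamma(n,L)\le C/\min\{L,\log n\}$.*

*Proof.* Put $b=1+c_0$ and $K_j=\lceil b^j\rceil$. Starting from $n_0=1$ and $L_0=0$, define
$$L_j=L_{j-1}+K_j,\qquad n_j=2n_{j-1}(L_{j-1}+2)K_j4^{K_j}.$$
Then $L_j$ and $\log n_j$ are at most $C_1b^j$ for an absolute $C_1$. By Proposition 7,
$$b^j\gamma(n_j,L_j)\le(1-c_0^2)\,b^{j-1}\gamma(n_{j-1},L_{j-1})+C.$$
Hence $\gamma(n_j,L_j)\le Cb^{-j}$.

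Let $M=\min\{L,\log n\}$. If $M<C_1$, the bound $\gamma\le1$ suffices. Otherwise take the largest $j$ with $C_1b^j\le M$, so that $n_j\le n$ and $L_j\le L$. Concatenate $\lceil n/n_j\rceil$ optimal paths for $\gamma(n_j,L_j)$, each beginning where the previous one ends. This gives $\gamma(n,L)\le2\gamma(n_j,L_j)\le C/M$. ∎

## 7 Proofs of Theorems 1 and 2

We use the following result of [1]; see also [4, Proposition 4.1].

**(H)** *For each $N\ge2$ there is a random hunter path that meets any given sequence of $N$ rabbit positions with probability at least $c/\log N$.*

**Proof of Theorem 1.** (I) The upper bound follows from (1) and Proposition 6, since reduction modulo $N$ cannot increase the number of values.

For the lower bound, let $D=X_1+\dots+X_N$. The $L^1$ law of large numbers gives $E|D|=o(N)$. Given any reordering, subtract $D$ from its last jump, so that Proposition 2 applies. This changes each of $r_\pm$ by at most $1$, and each sum in (3) and (4) by at most $|D|$.

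By (1), the coin-tossing hunter succeeds with probability $E(r_++r_-)/(2N)+O(1/N)$. Symmetry gives $E(|X|-k)^+=2E(X-k)^+$. Taking expectations in (4), and in (3) with a maximizing $k$, gives the lower bound $\rho(\mu)-o(1)$, uniformly over reorderings.

(II) Let $\mu_R$ be $\mu$ conditioned on $[-R,R]$. Given which jumps lie in this interval, those jumps are independent with law $\mu_R$. The rabbit orders them by Proposition 6 and makes the remaining jumps afterwards. Thus
$$\limsup_{N\to\infty} p_N(\mu)\le\rho(\mu_R)+P\{|X|>R\}.$$
Fix $k_0$. Since $m=\infty$, for large $R$ the first term of $\rho(\mu_R)$ and all its terms with $k\le k_0$ are negative. The other terms are at most $1/(k_0+2)$. So $\rho(\mu_R)\to0$ as $R\to\infty$, which proves (II).

(III) The lower bound follows from (H). For $\beta=1$, Theorem 1 (II) of [9] states that under (A1)–(A3) the original order satisfies $\sup_yP\{\tau\le N\}=O(1/\log N)$. The upper bound for $\beta<1$ is proved in Appendix (B). ∎

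**Proof of Theorem 2.** (I) Proposition 3 with $n=\lceil N/2\rceil$ gives a hunter that catches any $L$-path with probability at least $1/(2L+2)$. The better of this hunter and the one in (H) succeeds within $N$ steps with probability at least $c/M$. Hence $q_N(L,N)\ge c/M$.

Let the hunter repeat this strategy independently, taking $N$ further steps before each attempt to reach its new starting point. Conditionally on the rabbit's whole path, the attempts are independent. So $T_N(L)\le CNM$.

For the other two bounds, let the rabbit use a translate of an optimal path for $\gamma(N,L)$ on each successive group of $N$ times. By (1) and Proposition 8, for every $y$ and $i\ge1$,
$$P\{\tau\le iN\}\le Ci/M.$$
The case $i=1$ bounds $q_N(L,N)$. If $M\ge2C$, the choice $i=\lfloor M/(2C)\rfloor$ gives $E\tau\ge NM/(8C)$. If $M<2C$, the bound $P\{\tau\le t\}\le t/N$ gives $E\tau\ge N/2\ge NM/(4C)$.

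(II) Proposition 3 gives the lower bound. For the upper bound, apply (1) and Proposition 6 with $n=\lfloor sN\rfloor$ to the law in Example 2. Every reordering of those jumps is an $L$-path. ∎

## 8 Conclusion and Future works

When the rabbit chooses the order of jumps drawn from a symmetric law, the limiting capture probability is positive exactly when the law has finite mean, and it is then given by (2). A full-speed sweep in a random direction is asymptotically optimal for the hunter in this game. This is a minimax counterpart of the suggestion in [9] that the sweep is the hunter's best strategy. It does not settle that suggestion for a fixed random walk.

Two questions remain open here. The first is the analogue of (2) for laws with nonzero mean, where the relative path can wind around the cycle more than once. The second is the exact asymptotic value of $T_N(L)/N$ for fixed $L$, which Theorem 2 determines only up to absolute constants.

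## Appendix

**(A) Proof of Proposition 1.** Let $y_t=\lfloor vt\rfloor$, with $v$ uniform on $[1/4,1/2]$. Take $1\le u<u+d\le N$ with $d\ge8$. The increment $y_{u+d}-y_u$ is within $1$ of $vd$, so it lies in $[d/8,5d/8]$. It is therefore at distance at least $d/8$ from $N\mathbb Z$, and it takes each residue with probability at most $8/d$. By Chebyshev's inequality,
$$P\{S_{u+d}-y_{u+d}\equiv S_u-y_u\}\le\frac8d\,P\{|S_d|\ge d/8\}\le\frac8d\min\Big\{1,\frac{64L^2}{d}\Big\}.$$

Let $\Pi$ count the pairs $(u,t)\in\{1,\dots,N\}^2$ with $S_u-y_u\equiv S_t-y_t\pmod N$. Summing the bound above, and bounding the terms with $d<8$ by $1$, gives $E\Pi\le CN\log(2L)$. By the Cauchy–Schwarz inequality, the number of residues visited is at least $N^2/\Pi$. Jensen's inequality and (1) complete the proof. ∎

**(B) The upper bound in Theorem 1 (III) for $\beta<1$.** We use Pitman's theorem [11]: if $X$ is symmetric and $1-Ee^{i\theta X}\sim c_*|\theta|^\beta$ as $\theta\to0$, with $0<\beta<2$, then $P\{|X|>x\}\sim ax^{-\beta}$ for some $a>0$.

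We may assume that $N$ is large. Put $\ell=\lfloor\sqrt N\rfloor+1$ and $L=\lceil\log N\rceil$. Let $Q_0,\dots,Q_{\ell-1}$ be an optimal path for $\gamma(\ell,L)$, independent of the jumps. Proposition 8 gives $\gamma(\ell,L)\le C/\log N$.

Among the jumps of length at most $\ell$, form as many disjoint pairs $(x,-x)$ as possible. The difference between the numbers of jumps equal to $k$ and to $-k$ has mean zero and variance $2N\mu(k)$. So the expected number of jumps outside the pairs is at most
$$NP\{|X|>\ell\}+1+\sum_{k=1}^\ell\sqrt{2N\mu(k)}\le CN\ell^{-\beta}+1+\sqrt{N\ell}=o(N/\log N).\tag{11}$$

Call a jump *long* if its length lies in $(\ell,2\ell]$. The number of long jumps of each sign is binomial with mean at least $c\ell^{2-\beta}\ge2\ell L$. By Chebyshev's inequality, with probability $1-O(1/\ell)$ there are at least $\ell L$ of each sign. If this event fails, the rabbit uses any order.

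Otherwise it follows a target placed at $\ell Q_{\lfloor t/\ell\rfloor}$ at time $t$, by repeating this rule:

- If the target is more than $2\ell$ away, make an unused long jump towards it.
- If not, make the two jumps of an unused pair.

When no pair is left, the rabbit makes the remaining jumps in any order.

The target travels at most $\ell^2L$ in total. Each long jump reduces the distance to it by more than $\ell$, and a pair causes no net movement. So the rule requests at most $\ell L$ long jumps, and it can be followed until all pairs are used.

Given a hunter path $y$, the sequence $z_i=\lfloor y_{i\ell}/\ell\rfloor$ is also a hunter path. During a pair begun at a time $t$ with $\lfloor t/\ell\rfloor=i$, the rabbit is within $3\ell$ of $\ell Q_i$ and the hunter is within $2\ell$ of $\ell z_i$. The paired jumps therefore produce at most
$$(10\ell+1)\,\#\{Q_i-z_i:0\le i<\ell\}$$
values of $S_t-y_t$. The expectation of this quantity is at most $11\ell^2\gamma(\ell,L)\le CN/\log N$. Adding (11) and the exceptional event, and applying (1), we obtain $p_N(\mu)\le C/\log N$. ∎
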